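# Sharp Guarantees for Cooperating with a Partner of Uncertain Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much utility an AI agent can lose when it knows its human partner's type only approximately, in the parametric MDP model of Ghosh, Tschiatschek, Mahdavi and Singla. We determine the exact worst-case loss of best-responding to an estimated type, for all values of the parameters. This corrects and sharpens their main guarantee, and shows that limiting the partner's influence is equivalent to lowering the discount factor. We then determine the exact minimax loss of deterministic adaptive policies. Finally, we give a randomized procedure that improves on the best possible guarantee for a best response to the estimate. Its guarantee is the largest mean pairwise distance, in an explicit metric, of a distribution over the candidate types. For every compact candidate set, this guarantee is optimal among all adaptive policies, including its constant, in the limit of long horizons and small errors.

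## 1 Introduction

An assistant that meets a new user starts from an imperfect picture of that user's preferences and behavior. A common design estimates the user's type and runs a best response to the estimate. Its safety depends on how estimation error turns into lost utility.

Ghosh et al. [1] analyze this question when rewards are $\alpha$-smooth in the type, the user's policy is $\beta$-smooth in KL divergence, and the user's influence on the dynamics is $\mathcal I_x$. Their main guarantee [1, Theorem 2] states that an estimation error $\epsilon$ costs at most the fraction

$$
\alpha\epsilon+\frac{\mathcal I_x}{1-\gamma}\sqrt{2\beta\epsilon} \tag{1}
$$

of the largest possible return.

Existing tools already improve the second term. One can use the tight total-variation simulation lemma of Lobel and Parr [2]. One can also compare trajectory distributions [3] and apply a contraction inequality for KL divergence [4]. We take the better of these two bounds as our baseline. Neither identifies the worst case, and neither says whether another policy has a better guarantee.

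Our main contributions are the following.

- We compute the exact worst-case loss of a best response to the estimate (Theorem 1). To first order it is $2\alpha\epsilon+G\sqrt{2\beta\epsilon}$, where $G=\mathbb E\sqrt N$ and $N$ is geometric with mean $\gamma\mathcal I_x/(2-2\gamma)$.
- We compute the exact minimax loss of deterministic adaptive policies, for every compact set of candidate types (Theorem 3).
- We propose a randomized procedure, HEDGE, whose loss is at most $\sqrt2\,\alpha\epsilon+2^{-3/4}G\sqrt{2\beta\epsilon}$. We prove an asymptotically matching lower bound against all adaptive policies, for every compact candidate set (Theorem 3 and Corollary 4).

## 2 The Problem Setup

We use the model of [1], with a human agent $\mathcal A^x$ and an AI agent $\mathcal A^y$.

### 2.1 The model

An *instance* consists of:

- a type space $\Theta\subseteq\mathbb R^d$ with the Euclidean norm;
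- a finite state set $S$, and finite action sets $A$ for $\mathcal A^y$ and $B$ for $\mathcal A^x$;
- dynamics $T^{x,y}(s'\mid s,a,b)$, an initial distribution $\mathcal D_0$, and a discount factor $\gamma\in[0,1)$;
- for each $\theta\in\Theta$, a policy $\pi^x_\theta(b\mid s)$ and rewards $R_\theta(s,a)\in[0,r_{\max}]$.

Type $\theta$ presents $\mathcal A^y$ with an MDP whose kernel is $T_\theta(s'\mid s,a)=\sum_b\pi^x_\theta(b\mid s)\,T^{x,y}(s'\mid s,a,b)$. Requiring $A=B$ would change nothing, since actions can be duplicated.

### 2.2 Utility of agent $\mathcal A^y$

For a policy $\psi$, define the return and the normalized value by

$$
J_\theta(\psi)=\mathbb E\sum_{t\ge1}\gamma^{t-1}R_\theta(s_t,a_t),\qquad v_\theta(\psi)=\frac{1-\gamma}{r_{\max}}J_\theta(\psi)\in[0,1].
$$

**For known $\theta$.** The agent runs an optimal stationary policy $\pi^*_\theta$, called a best response, and obtains the value $v^*_\theta$.

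**For unknown $\theta$.** The agent incurs the *loss* $\ell_\theta(\psi)=v^*_\theta-v_\theta(\psi)$. An *adaptive policy* may depend on the whole instance, and may use the observed states and both agents' past actions. Our lower bounds hold even if it also sees past rewards.

## 3 Designing Robust Policies

### 3.1 Algorithmic framework

The agent is given an estimate $\hat\theta$ within distance $\epsilon>0$ of the true type $\theta^{\rm test}$. More generally, it is given a compact candidate set $U\subseteq\Theta$ containing $\theta^{\rm test}$. All our policies have the following form.

> **Algorithm 1**
> 1. Select a distribution $\mu$ on the candidate types.
> 2. Draw $\theta'\sim\mu$ once.
> 3. Run $\pi^*_{\theta'}$ for the whole interaction.

The policy analyzed in [1, Theorem 2] puts all mass on $\hat\theta$. We call it PLUGIN.

### 3.2 Performance analysis

We address two questions.

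- **Q.1** What is the worst-case loss of PLUGIN? (See Theorem 1.)
- **Q.2** What is the smallest loss that any adaptive policy can guarantee? (See Section 4.)

#### 3.2.1 Smoothness properties

Fix $\gamma$, $\alpha,\beta\ge0$ and $\mathcal I_x\in[0,2]$. An instance is *admissible* if, for all types, states and actions,

$$
\begin{aligned}
|R_\theta(s,a)-R_{\theta'}(s,a)|&\le\alpha\, r_{\max}\|\theta-\theta'\|,\\
\mathrm{KL}\big(\pi^x_\theta(\cdot\mid s)\,\|\,\pi^x_{\theta'}(\cdot\mid s)\big)&\le\beta\|\theta-\theta'\|,\\
\|T^{x,y}(\cdot\mid s,a,b)-T^{x,y}(\cdot\mid s,a,b')\|_1&\le\mathcal I_x .
\end{aligned}
$$

These are the assumptions of [1], with the influence [5] allowed the full range of an $\ell_1$ distance.

The reward term of (1) is too small under these assumptions. Take one state, $r_{\max}=1$, $\Theta=[0,1]$, and two actions paying $0.4+0.3\theta$ and $0.5-0.3\theta$. Then $\alpha=0.3$ and $\mathcal I_x=0$. The best response to $\hat\theta=0$ has loss $0.5$ at $\theta^{\rm test}=1$, whereas (1) gives $0.3$.

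Our guarantees use the quantities

$$
\eta=\frac{\mathcal I_x}2,\qquad \lambda=\frac{\gamma\eta}{1-\gamma},\qquad g=\frac{\lambda}{1+\lambda}=\frac{\gamma\eta}{1-\gamma+\gamma\eta}.
$$

Let $\Pr(N=n)=(1-g)g^n$ for $n\ge0$, so that $\mathbb EN=\lambda$ and $\mathbb EN^2=\lambda+2\lambda^2$. Put $G=G(\lambda)=\mathbb E\sqrt N$. Hölder's inequality gives $(\mathbb EN)^3\le G^2\,\mathbb EN^2$, and Cauchy–Schwarz gives $G^2\le g\,\mathbb EN$. Hence

$$
\frac{\lambda}{\sqrt{1+2\lambda}}\le G\le\frac{\lambda}{\sqrt{1+\lambda}} . \tag{2}
$$

For a distance $r\ge0$, define

$$
\omega(r)=\alpha r+G\sqrt{\beta r/2},\qquad \delta(r)=\alpha r+\sqrt{(1+\lambda)\beta r}.
$$

The function $\omega$ gives our explicit bounds, and $\delta$ controls their relative error.

The exact bounds use a function of one variable. For $\kappa\ge0$ and bounded $w\colon[0,\infty)\to\mathbb R$, let

$$
(\Gamma_\kappa w)(z)=\sup_{p,q}\ \sum_b p_b\,w(zq_b/p_b).
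$$

The supremum ranges over strictly positive probability vectors of any common finite length with $\mathrm{KL}(p\|q)\le\kappa$ and $\mathrm{KL}(q\|p)\le\kappa$. Let $f_\kappa$ be the bounded solution of

$$
f_\kappa(z)=(1-g)(1-z)_++g\,(\Gamma_\kappa f_\kappa)(z). \tag{3}
$$

The right side defines a monotone $g$-contraction in the supremum norm, and it preserves the class of convex $[0,1]$-valued functions. So $f_\kappa$ exists, is unique, and belongs to that class. Finally, set

$$
\rho=\min\{1,\alpha r\},\qquad F_r=\rho+(1-\rho)f_{\beta r},\qquad D(r)=F_r(1).
$$

#### 3.2.2 Guarantees

Let $L_{\rm plug}(\epsilon)$ be the supremum of $\ell_{\theta^{\rm test}}(\pi^*_{\hat\theta})$ over admissible instances and types with $\|\theta^{\rm test}-\hat\theta\|\le\epsilon$. The following theorem answers Q.1.

**Theorem 1.** *For all parameter values, and however ties between best responses are broken,*

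$$
L_{\rm plug}(\epsilon)=\inf_{z\ge0}\big\{2F_\epsilon(z)+z-1\big\}. \tag{4}
$$

*Moreover,*

$$
\frac{2D(\epsilon)}{1+D(\epsilon)}\le L_{\rm plug}(\epsilon)\le2D(\epsilon),\qquad
2\big(1-2\delta(\epsilon)\big)\omega(\epsilon)\le L_{\rm plug}(\epsilon)\le2\omega(\epsilon). \tag{5}
$$

*In particular,*

$$
J_{\theta^{\rm test}}(\pi^*_{\hat\theta})\ge J_{\theta^{\rm test}}(\pi^*_{\theta^{\rm test}})-\frac{r_{\max}}{1-\gamma}\Big(2\alpha\epsilon+G\sqrt{2\beta\epsilon}\Big).
$$

Formula (4) depends on $\gamma$ and $\mathcal I_x$ only through $g$. In terms of worst-case normalized loss, a partner of limited influence at discount $\gamma$ is therefore equivalent to a partner of unrestricted influence at discount $g$.

The next proposition estimates $D$ without solving (3).

**Proposition 2.** *Let $\bar D(r)=\min\{1,\ \alpha r+\lambda,\ \omega(r)\}$. Then*

$$
\max\big\{\bar D(r)/4,\ (1-\delta(r))\,\omega(r)\big\}\le D(r)\le\bar D(r).
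$$

Both results are proved in Appendix A.

## 4 Selection Procedures

We now give two other choices of $\mu$ in Algorithm 1. Both use only the optimal values $v^*_\theta$ and the distances between types. Neither evaluates one type's best response against another type.

### 4.1 Selection procedure OPTIMIST

This is the familiar optimistic rule. It picks $\theta'\in\arg\max_{\theta\in U}v^*_\theta$ and runs a deterministic best response to $\theta'$.

### 4.2 Selection procedure HEDGE

HEDGE favors types of high value, but also rewards spreading mass over distant types. It chooses a probability measure $\mu$ on $U$ that maximizes

$$
\int v^*_\theta\,d\mu(\theta)+\frac12\iint\omega(\|\theta-\theta'\|)\,d\mu(\theta)\,d\mu(\theta'). \tag{6}
$$

For a finite pool of types this is a concave quadratic program, because $\|\theta-\theta'\|^p$ is conditionally negative definite for $0<p\le2$ [6].

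### 4.3 Guarantees

Define the minimax loss

$$
L_{\rm rand}(U)=\sup_{\text{instances}}\ \inf_\psi\ \sup_{\theta\in U}\ \ell_\theta(\psi).
$$

Here the instances are admissible with $\Theta\supseteq U$, and $\psi$ ranges over randomized adaptive policies. Define $L_{\det}(U)$ in the same way with deterministic adaptive policies. Let

$$
\mathcal E(U)=\max_\mu\iint\omega(\|\theta-\theta'\|)\,d\mu(\theta)\,d\mu(\theta'),
$$

where $\mu$ ranges over probability measures on $U$. The following theorem answers Q.2.

**Theorem 3.** *Let $U\subset\mathbb R^d$ be compact, with diameter $\Delta>0$.*

1. *$L_{\det}(U)=D(\Delta)$, and OPTIMIST attains this guarantee.*
2. *$D(\Delta)/2\le L_{\rm rand}(U)\le D(\Delta)$.*
3. *HEDGE has expected loss at most $\mathcal E(U)$ at every $\theta\in U$, and*
$$
\gamma\big(1-\delta(\Delta)\big)\,\mathcal E(U)\le L_{\rm rand}(U)\le\mathcal E(U).
$$
*If $\beta=0$ and $\alpha\Delta\le1$, then $L_{\rm rand}(U)=\mathcal E(U)$ for every $\gamma$.*

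Thus HEDGE is minimax optimal, including the constant, as $\gamma\to1$ and $\delta(\Delta)\to0$. The convergence is uniform in the dimension and the shape of $U$.

We next specialize to the information available in Theorem 1. Let $c_{d,p}=\mathbb E\|X-X'\|^p$, where $X,X'$ are independent and uniform on the unit sphere of $\mathbb R^d$.

**Corollary 4.** *If $U$ lies in a ball of radius $\epsilon$, then HEDGE has expected loss at most*

$$
\omega(\sqrt2\,\epsilon)=\sqrt2\,\alpha\epsilon+2^{-3/4}G\sqrt{2\beta\epsilon}.
$$

*If $U$ is the whole ball and $d\ge2$, then*

$$
\mathcal E(U)=c_{d,1}\,\alpha\epsilon+\tfrac12c_{d,1/2}\,G\sqrt{2\beta\epsilon},
$$

*which tends to $\omega(\sqrt2\,\epsilon)$ as $d\to\infty$.*

Since $c_{2,1}=4/\pi>1$, no policy can guarantee (1) in general, even in dimension two. The proofs are in Appendix B.

## 5 Comparison of the Guarantees

We first derive the two baseline bounds from the introduction.

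**Total variation.** By Pinsker's inequality and the influence bound, the two kernels differ by at most $\eta\sqrt{2\beta\epsilon}$ in $\ell_1$. Applying [2, Theorem 1] to both best responses gives a loss bound whose linear part is $2\alpha\epsilon+\lambda\sqrt{2\beta\epsilon}$.

**Trajectory KL.** By [4], each transition contributes KL divergence at most $\eta\beta\epsilon$. The chain rule and Pinsker's inequality give the loss bound $2\alpha\epsilon+\sqrt{2\beta\epsilon}\,\mathbb E\sqrt{\eta N_0}$, where $N_0$ is geometric with mean $\gamma/(1-\gamma)$.

| Guarantee | Coefficient of $\alpha\epsilon$ | Coefficient of $\sqrt{2\beta\epsilon}$ | The latter at $\gamma=0.99$, $\lambda=1$ |
|---|---|---|---|
| As stated in [1] | $1$ (too small) | $2\lambda/\gamma$ | 2.02 |
| Total variation | $2$ | $\lambda$ | 1.00 |
| Trajectory KL | $2$ | $\mathbb E\sqrt{\eta N_0}$ | 0.88 |
| PLUGIN (sharp) | $2$ | $G$ | 0.67 |
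| OPTIMIST (sharp) | $2$ | $2^{-1/2}G$ | 0.48 |
| HEDGE, any $d$ | $\sqrt2$ | $2^{-3/4}G$ | 0.40 |
| HEDGE, $d=2$ | $4/\pi$ | $\approx0.54\,G$ | 0.36 |

We have $\sqrt N\le N$, and $N$ is distributed as $\mathrm{Binomial}(N_0,\eta)$. With Jensen's inequality, this puts $G$ strictly below both baseline coefficients whenever $\gamma>0$ and $0<\eta<1$. The better baseline is asymptotic to $G$ as $\lambda\to0$ or $\lambda\to\infty$. HEDGE improves on both coefficients by a factor of at least $2^{3/4}$ for every $\lambda>0$.

## 6 Related Work

**Simulation lemmas.** The analysis in [1] builds on approximate equivalence of MDPs [8, 9]. Lobel and Parr [2] find the exact evaluation error under total-variation perturbations, and Bhamidipaty et al. [11] use it to study reversals of policy rankings. The $(1-\gamma)^{-3/2}$ scaling of unnormalized value errors is familiar from variance and trajectory arguments [10, 3]. We do not claim the order of our upper bounds as new. Our contributions are the exact worst cases, the HEDGE guarantee, and the matching lower bounds.

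**Contraction of divergences.** The number $\eta$ bounds a Dobrushin coefficient, and Lemma 5 is due to Cohen et al. [4]. Polyanskiy and Wu [12] develop the erasure and percolation interpretation that underlies our use of $N$. Beiglböck and Zona [13] prove a sharp Pinsker inequality for a different distance between processes, adapted total variation. The process in Lemma 9 is a damped, discrete version, with drift, of the parabolic martingale described by Émery [14].

**Minimax cooperation.** Villin et al. [15] compute minimax policies over teammate populations and prove covering guarantees quadratic in the horizon. Lutz et al. [16] optimize minimax regret in a given uncertain MDP. We determine how large the minimax loss can be over a smoothness class.

**Optimism and randomization.** The upper bound for OPTIMIST uses the standard optimism argument [17]. Comparing a sampled model with the true one is the basis of posterior sampling analyses [18]. Xu and Zeevi [19] obtain worst-case guarantees from optimality conditions over beliefs, an idea we also use for (6). The double integral in (6) is Rao's quadratic entropy [20]. Its maximization for powers of Euclidean distance was studied by Björck [7].

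## 7 Conclusions

We determined the exact worst-case loss of best-responding to an estimated partner, and the exact minimax loss of deterministic policies. A single random draw from a suitably spread distribution of types gives an asymptotically optimal guarantee among all policies.

The randomized minimax loss is not determined exactly for general parameters. Theorem 3 locates it within a factor of two always, and within a factor $\gamma(1-\delta(\Delta))$ for small errors. Our lower bounds use an irreversible first decision, so they leave room for adaptation to help when mistakes can be undone or episodes repeat.

## Appendix A. Proofs of Theorem 1 and Proposition 2

Rescale rewards so that $r_{\max}=1$. Since $f_0(z)=(1-z)_+$, we have $D(0)=0$ and the case $r=0$ is trivial. Fix $r>0$, and write $\kappa=\beta r$, $F=F_r$ and $\Gamma=\Gamma_\kappa$.

### A.1 One policy under two types

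For $z\ge0$, let

$$
\phi(z)=\max\{x-zy:\ x,y\in[0,1],\ |x-y|\le\rho\}=\rho+(1-\rho)(1-z)_+ .
$$

The maximum is attained at $(\rho,0)$ or $(1,1-\rho)$. Equation (3) gives

$$
F=(1-g)\phi+g\,\Gamma F. \tag{7}
$$

Multiplying by $1-\gamma+\gamma\eta$ and rearranging gives

$$
F=(1-\gamma)\phi+\gamma\big[(1-\eta)F+\eta\,\Gamma F\big]. \tag{8}
$$

**Lemma 5** (Cohen et al. [4, Theorem 4.1]). *Let $W$ be a stochastic matrix whose rows are pairwise within $\ell_1$ distance $2\eta$. Let $p,q$ be strictly positive probability vectors, and put $T=pW$ and $T'=qW$. For every convex $\chi\colon(0,\infty)\to\mathbb R$,*

$$
\sum_{s:\,T(s)>0}T(s)\,\chi\Big(\frac{T'(s)}{T(s)}\Big)\le(1-\eta)\chi(1)+\eta\sum_bp_b\,\chi\Big(\frac{q_b}{p_b}\Big).
$$

*Proof.* We include a proof for completeness. Only finitely many values of $\chi$ appear, so we may assume that $\chi$ is piecewise linear. It is then an affine function plus a finite sum of hinges $t\mapsto(k_0+k_1t)_+$ with $k_0+k_1\le0$. Affine functions give equality.

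For a hinge, let $E=\{s:k_0T(s)+k_1T'(s)>0\}$, $w_b=W(E\mid b)$ and $w_*=\min_bw_b$. Then $0\le w_b-w_*\le\eta$. The left side equals

$$
(k_0+k_1)w_*+\sum_b(k_0p_b+k_1q_b)(w_b-w_*)\le\eta\sum_b(k_0p_b+k_1q_b)_+ .
$$

This is the required bound, since the hinge vanishes at $1$. ∎

**Lemma 6.** *In an admissible instance, let $\|\theta-\theta'\|\le r$ and let $\pi$ be stationary. Then $v_\theta(\pi)-z\,v_{\theta'}(\pi)\le F(z)$ for all $z\ge0$. In particular, $|v_\theta(\pi)-v_{\theta'}(\pi)|\le D(r)$.*

*Proof.* Let $V_n$ and $V'_n$ be the normalized $n$-step value functions of $\pi$ under $\theta$ and $\theta'$. We show by induction that $V_n(s)-zV'_n(s)\le F(z)$ for all $s$ and $z\ge0$. For $n=0$ this says $F\ge0$.

Fix $s$ and $a$, and write $T,T'$ for the two next-state distributions. The partner's two action distributions at $s$ have KL divergence at most $\kappa$ in both directions. They therefore have a common support, to which we restrict, and $T,T'$ also have a common support. The induction hypothesis and Lemma 5, with $\chi(t)=F(zt)$, give

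$$
\begin{aligned}
\sum_{s'}\big[T(s')V_n(s')-zT'(s')V'_n(s')\big]
&\le\sum_{s':\,T(s')>0}T(s')\,F\Big(z\frac{T'(s')}{T(s')}\Big)\\
&\le(1-\eta)F(z)+\eta\,(\Gamma F)(z).
\end{aligned}
$$

We also have $R_\theta(s,a)-zR_{\theta'}(s,a)\le\phi(z)$. Add these two bounds with weights $\gamma$ and $1-\gamma$, and average over $a\sim\pi(\cdot\mid s)$. By (8), this proves the claim for $n+1$. Finally, let $n\to\infty$ and average over $\mathcal D_0$. ∎

### A.2 Instances that attain the bound

A *chain* has a finite state set $C$, a start state $c_0$, and, for each type, a kernel $P_\theta$ and a reward $u_\theta\colon C\to[0,1]$. Its *value* is $\mathbb E\,u_\theta(c_N)$, where $N$ is independent of the trajectory. This is its normalized value at discount $g$.

We *embed* a chain in the two-agent model as follows. At state $c$, the reward is $u_\theta(c)$ and the partner draws $b\sim P_\theta(\cdot\mid c)$. The next state is $b$ with probability $\eta$, and $c$ otherwise. The influence is at most $2\eta=\mathcal I_x$. The normalized value function satisfies

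$$
V=(1-\gamma)u_\theta+\gamma(1-\eta)V+\gamma\eta P_\theta V,
$$

which is equivalent to $V=(1-g)u_\theta+gP_\theta V$. So embedding preserves the value.

A *two-type chain* has data $(P,u)$ and $(P',u')$ such that $|u-u'|\le\rho$ and corresponding rows of $P,P'$ have KL divergence at most $\kappa$ in both directions. Let $K\subseteq[0,1]^2$ be the set of value pairs $(x,y)$ of two-type chains.

Given $\theta_0,\theta_1\in\mathbb R^d$ at distance $r$, extend a two-type chain to all types by

$$
(P_\theta,u_\theta)=t_\theta(P,u)+(1-t_\theta)(P',u'),\qquad t_\theta=\min\{1,\|\theta-\theta_0\|/r\}.
$$

Two such mixtures share a component of weight $1-|t_\theta-t_{\theta'}|$. By joint convexity, their rows have KL divergence at most $|t_\theta-t_{\theta'}|\kappa\le\beta\|\theta-\theta'\|$. Their rewards differ by at most $|t_\theta-t_{\theta'}|\rho\le\alpha\|\theta-\theta'\|$. The embedded instance is therefore admissible.

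**Lemma 7.** *The set $K$ is convex, contains $(0,0)$ and $(1,1)$, and is invariant under $(x,y)\mapsto(1-y,1-x)$. For all $z\ge0$,*

$$
\sup_{(x,y)\in K}(x-zy)=F(z).
$$

*Proof.* Constant rewards give the two points. Exchanging the types and complementing the rewards gives the invariance.

For convexity, take the disjoint union of two chains. Add a new start state whose rewards and outgoing distributions are a convex combination of those at the two old start states. Joint convexity preserves the KL constraints, and the value pair is the same convex combination.

Let $\tilde F(z)\in[0,1]$ denote the supremum. Lemma 6, applied to embedded chains, gives $\tilde F\le F$.

For the converse, fix $z$ and a pair $(p,q)$ allowed in $\Gamma$. For each $b$, take a two-type chain with any value pair $(x_b,y_b)\in K$. Add a new start state that enters chain $b$ with probability $p_b$ under the first type and $q_b$ under the second. Give it rewards attaining $\phi(z)$. The resulting value pair satisfies

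$$
x-zy=(1-g)\phi(z)+g\sum_bp_b\Big(x_b-\frac{zq_b}{p_b}\,y_b\Big).
$$

Taking suprema gives $\tilde F\ge(1-g)\phi+g\,\Gamma\tilde F$. Iterating this monotone contraction and using (7) gives $\tilde F\ge F$. ∎

Averaging a pair $(x,y)\in K$ with $(1-y,1-x)$ shows that

$$
\Big(\frac{1+e}2,\frac{1-e}2\Big)\in K\quad\text{for values } e\ge0\text{ arbitrarily close to }D(r). \tag{9}
$$

**Lemma 8.** *Let $(x,y)\in K$ and $\|\theta_1-\theta_0\|=r$. There is an admissible instance with $\Theta=\mathbb R^d$, a fixed initial state and actions $\{+,-\}$, in which only the first action of $\mathcal A^y$ matters. Under the types $(\theta_1,\theta_0)$, action $+$ has values $(x,y)$ and action $-$ has values $(1-x,1-y)$.*

*Proof.* Extend and embed a two-type chain with value pair $(x,y)$. Add to the state a tag, initially blank, that permanently records the first action of $\mathcal A^y$. The chain evolves independently of the tag. At every step, including the first, the reward is $u_\theta(c)$ if the first action is $+$, and $1-u_\theta(c)$ otherwise. All three admissibility conditions are preserved. ∎

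### A.3 Explicit estimates

The next process nearly attains Pinsker's inequality simultaneously at all times $n$ for which $\sigma\sqrt n$ is small.

**Lemma 9.** *Let $\sigma\ge0$ and $Z_n=\sqrt n+\sigma n$. For $h\in[-1,1]$, define a Markov process by $\xi_0=0$, $\xi_{n+1}\in\{-1,1\}$ and*

$$
\mathbb E_h[\xi_{n+1}\mid\xi_n]=\frac{Z_n\xi_n+\sigma h}{Z_{n+1}} .
$$

1. *The process is well defined. From any $(n,\xi_n)$, the transition laws for $h$ and $h'$ have KL divergence at most $\sigma^2(h-h')^2/2$.*
2. *$\mathbb E_h\xi_n=h\,m_n$, where $m_n=\sigma\sqrt n/(1+\sigma\sqrt n)$.*
3. *The number $m=\mathbb E\,m_N$ satisfies $m\ge\frac14\min\{1,\lambda,\sigma G\}$ and $m\ge(1-\sigma\sqrt{2+2\lambda})\,\sigma G$.*

*Proof.* (1) With $c=\sigma(n+1)$, we have

$$
Z_{n+1}^2-(Z_n+\sigma)^2=(\sqrt{n+1}+c)^2-(\sqrt n+c)^2\ge1 .
$$

Hence every conditional mean $t$ at this step satisfies $1-t^2\ge Z_{n+1}^{-2}$. In particular, it lies in $(-1,1)$.

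Consider the KL divergence between signs with means $t$ and $t'$, as a function of $t$. It vanishes together with its derivative at $t=t'$, and its second derivative is $1/(1-t^2)$. By Taylor's theorem it is at most $Z_{n+1}^2(t-t')^2/2$. Now substitute $t-t'=\sigma(h-h')/Z_{n+1}$.

(2) Induction gives $Z_n\mathbb E_h\xi_n=\sigma hn$, which is the claim.

(3) Assume $\sigma\lambda>0$, since otherwise both bounds are trivial. Cauchy–Schwarz, applied to $Y=\sigma\sqrt N$, gives

$$
m=\mathbb E\frac{Y}{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}=\frac{\sigma G}{1+\sigma\lambda/G}.
$$

By (2), $\lambda/G\le\sqrt{1+2\lambda}$, which gives the second bound. The first follows from

$$
\frac1m\le\frac1{\sigma G}+\frac\lambda{G^2}\le\frac1{\sigma G}+\frac1\lambda+2 .\qquad∎
$$

Making level $n_0$ absorbing turns this process into a finite chain on pairs $(n,\xi)$, with start state $(0,0)$. We call it the *sign chain*. Its expected sign at time $N$ is $h\bar m$, where $\bar m=\mathbb E\,m_{\min\{N,n_0\}}$ tends to $m$ as $n_0\to\infty$.

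*Proof of Proposition 2.* Put $\sigma=\sqrt{\kappa/2}$ and $m^+=\min\{1,\lambda,\sigma G\}$. By Lemma 7 with $\alpha=0$, the number $f_\kappa(1)$ is the supremum of $x-y$ over two-type chains with $u=u'$.

In such a chain, the two laws of the first $n$ transitions have KL divergence at most $n\kappa$. Pinsker's inequality gives

$$
f_\kappa(1)\le\mathbb E\min\{1,\sigma\sqrt N\}\le m^+ .
$$

Since $D(r)=\rho+(1-\rho)f_\kappa(1)$, it follows that $D(r)\le\bar D(r)$.

Next, take the sign chain with $h=1$, $h'=-1$ and reward $(1+\xi)/2$. Its KL divergences are at most $2\sigma^2=\kappa$, and its two values differ by $\bar m$. Hence $f_\kappa(1)\ge m$, and

$$
D(r)\ge\rho+(1-\rho)m^+/4\ge(\rho+m^+)/4\ge\bar D(r)/4 .
$$

The remaining bound is trivial if $\delta(r)>1$. Otherwise $\rho=\alpha r$, and Lemma 9 gives

$$
(1-\alpha r)\,m\ge(1-\alpha r)\big(1-\sqrt{(1+\lambda)\beta r}\big)\sigma G\ge(1-\delta(r))\,\sigma G. \tag{10}
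$$

Thus $D(r)\ge\alpha r+(1-\delta(r))\sigma G\ge(1-\delta(r))\,\omega(r)$. ∎

### A.4 Completing the proof of Theorem 1

Take $r=\epsilon$.

**Upper bound in (4).** Write $\theta=\theta^{\rm test}$, $\pi=\pi^*_\theta$ and $\hat\pi=\pi^*_{\hat\theta}$. Apply Lemma 6 to $\pi$. Apply it also to $\hat\pi$ in the admissible instance with complemented rewards. This gives

$$
v_\theta(\pi)-z\,v_{\hat\theta}(\pi)\le F(z),\qquad
1-v_\theta(\hat\pi)-z\big(1-v_{\hat\theta}(\hat\pi)\big)\le F(z).
$$

Adding these and using $v_{\hat\theta}(\hat\pi)\ge v_{\hat\theta}(\pi)$ yields $\ell_\theta(\hat\pi)\le2F(z)+z-1$ for every $z\ge0$.

**Lower bound in (4).** Take $(x,y)\in K$ with $y<1/2$, and use Lemma 8 with $\hat\theta=\theta_0$ and $\theta^{\rm test}=\theta_1$. Every best response to $\hat\theta$ plays $-$ first, so its loss is at least $2x-1$. Mixing with $(0,0)$ and taking a limit extends this bound on $L_{\rm plug}$ to $y=1/2$. Therefore

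$$
L_{\rm plug}(\epsilon)\ge2\sup\{x:(x,y)\in K,\ y\le1/2\}-1. \tag{11}
$$

The set $K$ is convex, and $(0,0)\in K$ satisfies the constraint strictly. By Lagrange duality and Lemma 7, the supremum equals $\inf_{z\ge0}\{F(z)+z/2\}$. This proves (4).

**The estimates (5).** Taking $z=1$ gives $L_{\rm plug}\le2D\le2\omega$.

For the lower bounds, mix the point in (9) with $(1,1)$, using weights $1/(1+e)$ and $e/(1+e)$. The result is $\big(\frac12+\frac e{1+e},\frac12\big)$. By (11), $L_{\rm plug}\ge2D/(1+D)$.

Finally, Proposition 2 and (2) give $(1-\delta)\omega\le D\le\omega\le\delta$. For $\delta\le1$,

$$
\frac{2D}{1+D}\ge2D(1-D)\ge2(1-\delta)^2\omega\ge2(1-2\delta)\,\omega .
$$

For $\delta>1$, the last lower bound is trivial. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

### B.1 Upper bounds

By Lemma 6 and Proposition 2, the value of each stationary policy is continuous in $\theta$. So is $v^*_\theta$, as a maximum over finitely many deterministic stationary policies. Choosing the first optimal policy in a fixed order makes $\theta\mapsto\pi^*_\theta$ measurable.

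Whenever $\|\theta-\theta'\|\le r$, Lemma 6 gives

$$
\ell_\theta(\pi^*_{\theta'})\le v^*_\theta-v^*_{\theta'}+D(r). \tag{12}
$$

For OPTIMIST, $v^*_\theta\le v^*_{\theta'}$ for all $\theta\in U$. Taking $r=\Delta$ gives $L_{\rm rand}(U)\le L_{\det}(U)\le D(\Delta)$.

For HEDGE, write $k(\theta,\theta')=\omega(\|\theta-\theta'\|)$. A maximizer $\mu$ of (6) exists by continuity and weak compactness. Fix $\theta\in U$ and move $\mu$ along the segment toward the point mass at $\theta$. The derivative of (6) at the start of this segment is nonpositive:

$$
v^*_\theta-\int v^*_{\theta'}\,d\mu(\theta')+\int k(\theta,\theta')\,d\mu(\theta')-\iint k\,d\mu\,d\mu\le0 .
$$

Now integrate (12) over $\theta'\sim\mu$, with $r=\|\theta-\theta'\|$ and $D\le\omega$. We obtain

$$
\int\ell_\theta(\pi^*_{\theta'})\,d\mu(\theta')\le\iint k\,d\mu\,d\mu\le\mathcal E(U).
$$

### B.2 Lower bounds from two types

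Choose $\theta_0,\theta_1\in U$ at distance $\Delta$. Apply Lemma 8 to the point in (9), with $r=\Delta$. First action $+$ has loss $e$ under $\theta_0$, and first action $-$ has loss $e$ under $\theta_1$.

The first action precedes every observation that depends on the type. So each deterministic adaptive policy loses $e$ under one of the two types, and each randomized one loses at least $e/2$ under one of them. Letting $e\to D(\Delta)$ completes parts 1 and 2 of Theorem 3.

### B.3 A lower bound from many types

Assume $\delta(\Delta)\le1$, since otherwise there is nothing to prove. In particular, $\alpha\Delta\le1$.

Take a finite $U_0\subseteq U$ and a distribution $\nu$ attaining $\mathcal E(U_0)$, with support $\theta_1,\dots,\theta_M$. The first-order conditions on the support give

$$
\sum_i\nu_i\,\omega(\|\theta_i-\theta_j\|)=\mathcal E(U_0)\qquad\text{for all }j. \tag{13}
$$

**The instance.** Let $\Theta=U$ and $\sigma=\sqrt{\beta\Delta/2}$, and write $r_j(\theta)=\|\theta-\theta_j\|$. For each $j$, embed a separate sign chain with

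$$
h_j(\theta)=1-2\sqrt{r_j(\theta)/\Delta}\in[-1,1],
$$

$$
u^j_\theta(n,\xi)=\alpha\big(\Delta-r_j(\theta)\big)+(1-\alpha\Delta)\frac{1+\xi}2\in[0,1].
$$

Add an initial state at which the partner's policy does not depend on the type. There, action $j$ of $\mathcal A^y$ pays $u^j_\theta(0,0)$ and moves surely to the start of chain $j$. Later actions of $\mathcal A^y$ have no effect.

**Admissibility.** The influence is at most $\mathcal I_x$ by construction. The rewards are $\alpha$-smooth because $r_j$ is $1$-Lipschitz. By Lemma 9, the partner's KL divergence in chain $j$ is at most

$$
\frac{\sigma^2}2\big(h_j(\theta)-h_j(\theta')\big)^2
=\beta\Big(\sqrt{r_j(\theta)}-\sqrt{r_j(\theta')}\Big)^2
\le\beta\,|r_j(\theta)-r_j(\theta')|\le\beta\|\theta-\theta'\| .
$$

**The loss.** Under type $\theta$, first action $j$ has value

$$
\alpha\big(\Delta-r_j(\theta)\big)+(1-\alpha\Delta)\,\frac{1+\gamma\,\bar m\,h_j(\theta)}2 .
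$$

Put $r_{ij}=\|\theta_i-\theta_j\|$. Comparing with action $i$ shows that the loss of action $j$ under $\theta_i$ is at least

$$
\alpha r_{ij}+\gamma(1-\alpha\Delta)\,\bar m\sqrt{r_{ij}/\Delta}.
$$

By (10) with $r=\Delta$, the limit of this expression as $n_0\to\infty$ is at least

$$
\alpha r_{ij}+\gamma\big(1-\delta(\Delta)\big)G\sqrt{\beta r_{ij}/2}\ \ge\ \gamma\big(1-\delta(\Delta)\big)\,\omega(r_{ij}). \tag{14}
$$

The first action of any adaptive policy has the same distribution under all types. Average over this distribution and over $\theta_i\sim\nu$, use (13), and let $n_0\to\infty$. This gives

$$
L_{\rm rand}(U)\ge\gamma\big(1-\delta(\Delta)\big)\,\mathcal E(U_0).
$$

If $\beta=0$, the left side of (14) equals $\omega(r_{ij})$, and the same argument gives $L_{\rm rand}(U)\ge\mathcal E(U_0)$.

The kernel $k$ is uniformly continuous on $U\times U$. Rounding a maximizing measure to finer and finer finite nets therefore gives $\sup_{U_0}\mathcal E(U_0)=\mathcal E(U)$. This completes part 3 and the proof of Theorem 3. ∎

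### B.4 Proof of Corollary 4

Let $\theta,\theta'$ be independent draws from a distribution on a ball of radius $\epsilon$. Then

$$
\mathbb E\|\theta-\theta'\|^2=2\,\mathbb E\|\theta-\mathbb E\theta\|^2\le2\epsilon^2 .
$$

The function $t\mapsto\omega(\sqrt t)$ is concave and nondecreasing. Jensen's inequality gives $\mathcal E(U)\le\omega(\sqrt2\,\epsilon)$, and Theorem 3 gives the first claim.

For the second claim we use Björck's result [7]: for $d\ge2$ and $0<p<2$, the uniform distribution on the boundary sphere maximizes $\iint\|\theta-\theta'\|^p\,d\mu\,d\mu$ among probability measures on a Euclidean ball. Taking $p=1$ and $p=1/2$, the same measure maximizes both terms of $\mathcal E(U)$, which gives the formula.

Finally, $\|X-X'\|^2=2-2\langle X,X'\rangle$ and $\mathbb E\langle X,X'\rangle^2=1/d$. By bounded convergence, $c_{d,p}\to2^{p/2}$ as $d\to\infty$. ∎
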